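# Gradient Tree backup: a short proof of the convergence rate, with unbiased gradients and with eligibility traces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the $O(1/\sqrt T)$ rate stated by Touati [1] for Gradient Tree backup with projection, averaging and a constant step of order $1/\sqrt T$. One deterministic inequality bounds the duality gap. When the problem is non-singular and its solution is interior to the feasible set, the same inequality bounds the distance to the solution. An example shows that the interior condition cannot be dropped. A one-step identity removes the eligibility traces, so the proof covers a single trajectory of any finite MDP whose behavior chain has a unique stationary distribution. It uses no mixing time, auxiliary iterates or eigenvalue analysis.

## 1 Gradient Tree backup

### 1.1 Definition

Consider a finite MDP with state-action pairs $s=(x,a)$, reward $r(s)$ and discount $\gamma\in[0,1)$. Fix $\lambda\in[0,1]$. Write $\pi(s)=\pi(a|x)$ for the target policy and $\mu(s)=\mu(a|x)$ for the behavior policy, and set

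$$P^\mu(s,s')=p(x'|s)\mu(s'),\qquad P^\pi(s,s')=p(x'|s)\pi(s'),\qquad P^{\mu\pi}(s,s')=P^\mu(s,s')\pi(s').$$

We suppose that $P^\mu$ has a unique stationary distribution $d$, and put $D^\mu=\operatorname{diag}(d)$. The features $\phi(s)\in\mathbb R^n$ are the rows of $\Phi$. Tree backup [2] leads to the quantities

$$A=\Phi^\top D^\mu(I-\lambda\gamma P^{\mu\pi})^{-1}(\gamma P^\pi-I)\Phi,\qquad b=\Phi^\top D^\mu(I-\lambda\gamma P^{\mu\pi})^{-1}r,\qquad M=\Phi^\top D^\mu\Phi .$$

For $z=(\theta,\omega)$ in a feasible set $Z=\Theta\times\Omega$, the objective and its gradient field $F=(\nabla_\theta f,-\nabla_\omega f)$ are

$$f(\theta,\omega)=\langle A\theta+b,\omega\rangle-\tfrac12\omega^\top M\omega,\qquad F(z)=(A^\top\omega,\ M\omega-A\theta-b).\tag{1}$$

Along a trajectory $s_0,s_1,\dots$ of $\mu$, starting from $e_{-1}=0$, the algorithm computes

$$
\begin{aligned}
e_t&=\lambda\gamma\pi(s_t)e_{t-1}+\phi(s_t), &\hat b_t&=r(s_t)e_t,\\
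\hat A_t&=e_t\Big(\gamma\sum_a\pi(a|x_{t+1})\phi(x_{t+1},a)-\phi(s_t)\Big)^{\!\top},\qquad &\hat M_t&=\phi(s_t)\phi(s_t)^\top .
\end{aligned}
$$

Let $\hat F_t$ be $F$ with $\hat A_t,\hat b_t,\hat M_t$ in place of $A,b,M$. Gradient Tree backup is the following recursion with $g_t=\hat F_t(z_t)$:

$$z_{t+1}=\Pi_Z(z_t-\alpha_tg_t),\qquad \bar z_T=\frac1S\sum_t\alpha_tz_t .\tag{2}$$

Here $z_0\in Z$, the map $\Pi_Z$ is the Euclidean projection, and the steps $\alpha_t>0$ are deterministic. Sums over $t$ run from $0$ to $T$, and

$$S=\sum_t\alpha_t,\qquad \sigma^2=\sum_t\alpha_t^2 .$$

The main case is $\alpha_t=c/\sqrt{T+1}$, where $\sigma=c$ and $S=c\sqrt{T+1}$. (In [1] the averaging weights are shifted by one index, which gives the same output for constant steps.)

We keep the three assumptions of [1]:

- **Assumption 1**: $\Theta$ and $\Omega$ are convex and compact. We write $D$ for the diameter of $Z$.
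- **Assumption 2**: $\phi$ and $r$ are bounded, as is automatic in a finite MDP.
- **Assumption 3**: $A$ and $M$ are invertible.

Since $\|e_t\|\le\max_s\|\phi(s)\|/(1-\lambda\gamma)$, the estimates $\hat A_t,\hat b_t,\hat M_t$ and $\hat F_t(z_t)$ are uniformly bounded. Under Assumption 3,

$$F(z)=J(z-z^*),\qquad z^*=(-A^{-1}b,\,0),\qquad J=\begin{pmatrix}0&A^\top\\-A&M\end{pmatrix}.$$

The matrix $J$ is invertible, because $J(\theta,\omega)=0$ forces first $\omega=0$ and then $\theta=0$.

### 1.2 The claim and earlier analyses

The main result of [1, Section 3.2] is that $\bar z_T$ approaches the saddle point at rate $O(1/\sqrt T)$. The error measure is not specified there. The results it relies on [3, 4] use the duality gap

$$\operatorname{gap}(\theta,\omega)=\max_{\omega'\in\Omega}f(\theta,\omega')-\min_{\theta'\in\Theta}f(\theta',\omega).$$

We prove the rate for the gap with no further assumption. We also prove it for the distance $\|\bar z_T-z^*\|$ under the following condition.

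- **Interior condition**: $Z$ contains the closed ball of some radius $\rho>0$ around $z^*$.

Section 3.3 shows that the distance statement is false under Assumptions 1–3 alone.

The earlier arguments that we know use separate tools for three tasks.

*The gap.* Both [1] and [3] quote the saddle-point theorem of [4], whose proof introduces a second sequence of projected iterates.

*The distance.* Deducing it from the gap, as in [3], costs a square root and gives $T^{-1/4}$. The order $T^{-1/2}$ is reached for unprojected variants by a spectral analysis of a rescaled $J$ with tuned steps [5], or by the stability theory of linear stochastic approximation with independent samples [6]. We replace these tools by one choice of test point, in Lemma 1.

*Dependent samples.* The argument of [1] needs $g_t$ to be unbiased given the past. This fails in general on a trajectory, since $x_t$ and $e_{t-1}$ were already used to compute $z_t$. The closest analysis for Markov data [7] has no traces, and uses auxiliary iterates, a mixing time and a five-term decomposition. Traces are treated by further mixing estimates for TD($\lambda$) in [8], and by Lyapunov equations and delayed conditioning for a related gradient method in [9]. We remove them by an exact identity, in Lemma 2, and then sum by parts once.

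For unprojected on-policy TD(0), Lee and Orabona [10] recently obtained both a slow and a fast rate from one step schedule. They use two decompositions of the error and a positive definite mean matrix. Our $J$ is not positive definite, and both of our bounds come from one inequality.

## 2 Saddle-point updates

### 2.1 A deterministic inequality

**Lemma 1:** *Let $f$ be any differentiable convex-concave function on $Z$, with $F=(\nabla_\theta f,-\nabla_\omega f)$. Under Assumption 1, run (2) with arbitrary vectors $g_t$, and put*

$$N=\max_{z\in Z}\sum_t\alpha_t\langle F(z_t)-g_t,\,z_t-z\rangle,\qquad R=\tfrac12D^2+\tfrac12\sum_t\alpha_t^2\|g_t\|^2+N .$$

*(a) We have $\operatorname{gap}(\bar z_T)\le R/S$.*

*(b) If $f$ is given by (1), and Assumption 3 and the interior condition hold, then $\|\bar z_T-z^*\|\le\|J^{-1}\|\,R/(\rho S)$.*

*Proof.* Projection does not increase the distance to a point $z\in Z$, so

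$$2\alpha_t\langle g_t,z_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\alpha_t^2\|g_t\|^2 .$$

Summing over $t$ gives

$$\sum_t\alpha_t\langle F(z_t),z_t-z\rangle\le R\qquad\text{for every }z\in Z.\tag{3}$$

(a) For $z=(\theta,\omega)$, convexity and concavity give $\langle F(z_t),z_t-z\rangle\ge f(\theta_t,\omega)-f(\theta,\omega_t)$. Insert this in (3), apply Jensen's inequality and maximize over $z$.

(b) Take $z=z^*-\rho v$, where $v$ is a unit vector. The off-diagonal blocks of $J$ cancel in its quadratic form, so

$$\langle F(z_t),z_t-z\rangle=\omega_t^\top M\omega_t+\rho\langle F(z_t),v\rangle\ge\rho\langle F(z_t),v\rangle .$$

Since $F$ is affine, (3) gives $\rho S\langle F(\bar z_T),v\rangle\le R$. Maximizing over $v$ yields $\rho S\|J(\bar z_T-z^*)\|\le R$. ∎

**Note:** Inequality (3) and part (a) are classical [4, 11]. The saving comes from part (b), which reads the distance directly from (3) without passing through the gap. It combines two older ideas. Tanaka [12] uses a ball around an interior point to control reflection in a convex set, and Polyak and Juditsky [13] invert the mean matrix after averaging.

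### 2.2 Convergence result

We can now prove the general proposition that [1] quotes, together with its application to (1).

**Proposition:** *In the setting of Lemma 1, let $(\mathcal F_t)$ be a filtration such that $z_0$ is $\mathcal F_0$-measurable and $g_t$ is $\mathcal F_{t+1}$-measurable. Suppose that $\mathbb E[g_t|\mathcal F_t]=F(z_t)$ and $\mathbb E\|g_t\|^2\le G^2$. Then*

$$\mathbb E\operatorname{gap}(\bar z_T)\le\frac{(D+G\sigma)^2}{2S}.$$

*Under the hypotheses of Lemma 1(b), $\mathbb E\|\bar z_T-z^*\|$ is at most $\|J^{-1}\|/\rho$ times this bound. Both bounds are $O(1/\sqrt T)$ when all steps lie between two positive constant multiples of $1/\sqrt T$.*

*Proof.* The vectors $\xi_t=F(z_t)-g_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le G^2$. Splitting $z_t-z$ at $z_0$ gives

$$N\le\sum_t\alpha_t\langle\xi_t,z_t-z_0\rangle+D\Big\|\sum_t\alpha_t\xi_t\Big\| .$$

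The first term has mean zero. The second has mean at most $DG\sigma$, because the $\xi_t$ are orthogonal in $L^2$. Hence $\mathbb ER\le\frac12(D+G\sigma)^2$, and Lemma 1 applies. ∎

Splitting at $z_0$ is a known Euclidean substitute for the auxiliary iterates of [4]; compare the monotone case in [14].

This proves the result of [1] under the unbiasedness hypothesis on which its argument rests. The next section proves it for the actual samples, without using the Proposition.

## 3 Gradient Tree backup along a trajectory

From now on $g_t=\hat F_t(z_t)$, the point $z_0$ is fixed, $s_0$ has any distribution, and $\mathcal F_t$ is generated by $s_0,\dots,s_t$.

### 3.1 Removing the eligibility traces

The estimates are unbiased up to a telescoping term. Write $X_t\approx Y_t$ if there is a uniformly bounded process $V_t$, adapted to $(\mathcal F_t)$, such that

$$\mathbb E[X_t-Y_t+V_{t+1}-V_t\mid\mathcal F_t]=0\qquad\text{for all }t\ge0 .$$

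This relation is transitive and is preserved by linear combinations.

**Lemma 2:** *$\hat A_t\approx A$, $\ \hat b_t\approx b$ and $\hat M_t\approx M$.*

*Proof.* Since the stationary distribution is unique, $d$ spans the left kernel of $I-P^\mu$. The range of $I-P^\mu$ therefore consists of all functions with $d$-mean zero. So for any function $q$ we can solve $u-P^\mu u=q-\sum_sd(s)q(s)$, and the choice $V_t=u(s_t)$ shows that

$$q(s_t)\approx\sum_sd(s)q(s).\tag{4}$$

Applied to the entries of $\phi\phi^\top$, this gives $\hat M_t\approx M$.

Now fix $\theta\in\mathbb R^n$ and set

$$y=r+(\gamma P^\pi-I)\Phi\theta,\qquad h=(I-\lambda\gamma P^{\mu\pi})^{-1}y,\qquad V_t=h(s_t)\big(e_t-\phi(s_t)\big).$$

The trace recursion gives $V_{t+1}=\lambda\gamma\pi(s_{t+1})h(s_{t+1})e_t$. Therefore

$$\mathbb E[V_{t+1}|\mathcal F_t]=\lambda\gamma(P^{\mu\pi}h)(s_t)\,e_t=\big(h(s_t)-y(s_t)\big)e_t .$$

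Also $\mathbb E[\hat A_t\theta+\hat b_t|\mathcal F_t]=y(s_t)e_t$. When we add these equalities and subtract $V_t$, the trace cancels:

$$\mathbb E[\hat A_t\theta+\hat b_t+V_{t+1}-V_t\mid\mathcal F_t]=h(s_t)\phi(s_t).\tag{5}$$

By (5) and (4),

$$\hat A_t\theta+\hat b_t\approx h(s_t)\phi(s_t)\approx\Phi^\top D^\mu h=A\theta+b .$$

Taking $\theta=0$ gives $\hat b_t\approx b$. Subtracting this and letting $\theta$ run over the standard basis gives $\hat A_t\approx A$. ∎

**Note:** Identity (5) is a one-step, conditional form of the equivalence between the forward and backward views, which [1] derives in stationary expectation. Step (4) and the summation by parts below are the standard Poisson equation method [15], also used in [10].

### 3.2 Convergence analysis

**Theorem:** *Run Gradient Tree backup (2) on one trajectory of a finite MDP whose behavior chain has a unique stationary distribution. Suppose that Assumptions 1 and 2 hold and that the steps are non-increasing. There is a constant $C$, independent of $T$, the steps and the initial conditions, such that*

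$$\big(\mathbb E[\operatorname{gap}(\bar z_T)^2]\big)^{1/2}\le C\,\frac{1+\sigma^2}{S}.$$

*If Assumption 3 and the interior condition also hold, then*

$$\big(\mathbb E\|\bar z_T-z^*\|^2\big)^{1/2}\le\frac{C\|J^{-1}\|}{\rho}\cdot\frac{1+\sigma^2}{S}.$$

*For $\alpha_t=c/\sqrt{T+1}$, with any $c>0$, both bounds are $O(1/\sqrt T)$.*

*Proof.* The constants below depend only on the MDP, the policies, the features, $\lambda$ and $Z$. Since the $g_t$ are bounded, Lemma 1 reduces the theorem to showing $\|N\|_{L^2}=O(1+\sigma^2)$.

Expand $\langle F(z_t)-\hat F_t(z_t),z_t-z\rangle$ in coordinates. It is a fixed finite sum of terms $\pm\ell(z)\,\psi(z_t)\,X_t$, where

- $\ell(z)$ is $1$ or a coordinate of $z$;
- $\psi$ is a monomial of degree at most two;
- $X_t$ is an entry of $\hat A_t-A$, $\hat b_t-b$ or $\hat M_t-M$.

The factor $\ell(z)$ is bounded on $Z$ and does not depend on $t$. It is therefore enough to bound each sum $\sum_tw_tX_t$, where $w_t=\alpha_t\psi(z_t)$ is $\mathcal F_t$-measurable.

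By Lemma 2, there is a bounded adapted $V_t$ such that $m_t=X_t+V_{t+1}-V_t$ is a bounded martingale difference. Summation by parts gives

$$\sum_tw_tX_t=\sum_tw_tm_t+\Big[w_0V_0-w_TV_{T+1}+\sum_{t=1}^T(w_t-w_{t-1})V_t\Big].$$

The first sum on the right has $L^2$ norm $O(\sigma)$, by orthogonality. For the bracket, $\psi$ is bounded and Lipschitz on $Z$, and $\|z_t-z_{t-1}\|\le\alpha_{t-1}\|g_{t-1}\|$. Hence

$$|w_t-w_{t-1}|=O(\alpha_{t-1}-\alpha_t+\alpha_{t-1}^2),$$

and the bracket is $O(\alpha_0+\sigma^2)$ on every trajectory. Since $\alpha_0\le\sigma\le1+\sigma^2$, the proof is complete. ∎

**Note:** Take $\alpha_t=c/\sqrt{T+1}$. Under the hypotheses of the second bound, the projected Bellman error $\frac12\|A\bar\theta_T+b\|^2_{M^{-1}}$ has mean $O(1/T)$, whereas the route through the gap gives $O(1/\sqrt T)$ [3, 7]. Also, the finitely many martingales $\sum_tw_tm_t$ have increments $O(\alpha_t)$. Using the Azuma–Hoeffding inequality in place of orthogonality thus turns each bound of the Theorem into $O(\sqrt{\log(2/\delta)/T})$ with probability at least $1-\delta$.

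### 3.3 An example on the boundary

Take one state and two actions with rewards $\pm1$. Let both policies be uniform, with $\phi\equiv1$ and $\lambda=0$. Then $A=\gamma-1$, $b=0$ and $M=1$. Choose $\Theta=\{0\}$ and $\Omega=[0,1]$. Assumptions 1–3 hold, and $z^*=(0,0)$ is the unique saddle point in $Z$.

Start at $z^*$ with the constant step $\alpha=1/\sqrt{T+1}$. The update is

$$\omega_{t+1}=\max\{0,\,(1-\alpha)\omega_t+\alpha r_t\},$$

where the $r_t$ are independent uniform signs. By induction $\omega_t\ge\max\{0,U_t\}$, where $U_t=\alpha\sum_{k<t}(1-\alpha)^{t-1-k}r_k$. For $t\ge1/\alpha$,

$$\mathbb EU_t^2=\frac{\alpha\,(1-(1-\alpha)^{2t})}{2-\alpha}\ge\frac\alpha3 .$$

A weighted sum of independent uniform signs is symmetric and satisfies $\mathbb EU_t^4\le3(\mathbb EU_t^2)^2$. Hölder's inequality then gives

$$\mathbb E\omega_t\ge\tfrac12\mathbb E|U_t|\ge\frac{(\mathbb EU_t^2)^{3/2}}{2(\mathbb EU_t^4)^{1/2}}\ge\frac{\sqrt\alpha}{6}.$$

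Averaging over $t$, we get $\mathbb E\|\bar z_T-z^*\|\ge(\frac16-o(1))\,T^{-1/4}$. So under Assumptions 1–3 alone, the rate $O(1/\sqrt T)$ holds for the gap but can fail for the distance.

## 4 Future work

Like the convergence statement of [1], our results concern projected and averaged iterates. They do not cover the unprojected last iterate studied in [5]. It would be interesting to see whether the boundedness argument of [10] can remove the projection while keeping the proof this short. We have also not optimized the dependence of $C$ on the dimension or on the behavior chain.
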